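# Greedy Sensor Scheduling with Process Noise: Polylogarithmic Guarantees on the Worst-Case Error of Diffusive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the log-determinant greedy algorithm for scheduling $k$ sensors per time step in an $n$-dimensional Kalman filter. The sensors have independent noise of equal variance. Jawaid and Smith showed that the terminal error is not submodular in the schedule, and their guarantee for this algorithm excludes process noise. We give guarantees that allow arbitrary process noise. Our cost is the largest predicted error variance among the monitored quantities at a terminal time.

Suppose that the sensor noise variance is at most the optimal cost, and that the initial state is known or an explicit burn-in period has passed. For a diffusion on any undirected graph with a sensor at each node, the greedy cost is then within a factor $O(\log^6 n)$ of optimal, at every terminal time. This follows from a bound for all systems that do not expand the largest noiseless sensor output. For all such systems, a polylogarithmic increase in the greedy sensor budget also gives a polylogarithmic factor. For a known initial state, we further treat sensors at a subset of nodes, and arbitrary noise levels when $k=1$.

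As negative results, we show that no deterministic schedule that ignores the terminal time beats the factor $\log n$, and that the greedy algorithm can lose a factor $\Omega(\sqrt n)$ under advection.

## 1 Introduction

A network that monitors a temperature or concentration field can save energy by reading only a few sensors at each time step. A simple way to choose them is to read the sensor whose output is currently most uncertain, update the Kalman filter, and repeat. This is the greedy algorithm for the log determinant of the error covariance. It needs no planning and no knowledge of when the estimate will be used. We ask how its error at a terminal time compares with that of the best schedule for that time.

**Related work:** Huber et al. [11] reported good greedy performance on a temperature diffusion and attributed it to submodularity. Jawaid and Smith [12] showed that the usual error metrics are not submodular in the schedule. They recovered a guarantee for the log determinant, assuming zero process noise and a contraction inequality for every measurement matrix.

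Submodularity does hold for the information gained in one step [17] and for information about the whole trajectory [19,20]. Those results do not bound the terminal error. Approximate submodularity gives guarantees for one step or for a fixed set of sensors [5,10], and Mussmann [14] bounds the error ratio in static regression. These bounds weaken as the sensors become more accurate. Choosing a fixed set of sensors admits no constant-factor approximation in general, unless P = NP [21].

For schedules, a modified greedy algorithm keeps the covariance bounded whenever this is possible [2]. Ramakanth et al. [16] bound the long-run mean squared error for correlated random walks, with a ratio that depends on the process noise covariance. A recent survey [8] lists the gap between one-step and long-horizon guarantees as open.

**Greedy algorithms and cup games:** For independent random walks and perfect sensors, the variances rise like water in cups, and the greedy algorithm empties the fullest cup. This is the setting of cup games [1,7] and bamboo garden trimming [9,13], from which we borrow a harmonic averaging argument. With coupled states, however, a measurement changes every variance, and the dynamics move uncertainty between sensors. We replace the total amount of water by a determinant. Determinants play a similar role in the static analysis of greedy reduced bases [3,6]. The quantity that we must then bound is the maximum information gain, familiar from Gaussian process optimization [4,18].

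**Contributions:** We bound the greedy error by the optimal terminal error for systems that are nonexpansive in a norm defined by the sensors (Theorem 14). The bound depends on the dynamics through one computable number, which is polylogarithmic for diffusions. When the sensor noise is at most the optimal cost, and after a burn-in if the initial state is uncertain, this gives a ratio independent of the process noise covariance and uniform in the horizon (Corollary 15). To our knowledge, it is the first such guarantee for coupled dynamics.

The main new step shows that one good schedule for one terminal time limits the information that every schedule can collect over every window. We use this to treat arbitrary sensor noise when $k=1$, non-diffusive dynamics with extra sensors, and partially instrumented networks (Theorems 16–18). Four examples show why restrictions on the dynamics and the metric are needed. Our constants are large and unoptimized, and our upper and lower bounds differ in the power of the logarithm.

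## 2 Preliminaries

Logarithms are natural unless marked otherwise, and $O(\cdot)$ hides only absolute constants.

### 2.1 The Sensor Norm

Let $C\in\mathbb R^{m\times n}$ have rank $n$ and rows $c_1^\top,\dots,c_m^\top$. Give $\mathbb C^n$ the norm $\max_i|c_i^\top x|$, and let $\|B\|$ be the induced matrix norm. For $P\succeq0$, define
$$\gamma(P)=\max_i c_i^\top Pc_i .$$
By duality, $\|B\|\le a$ if and only if each $c_i^\top B$ is a combination of the rows of $C$ whose coefficients have absolute sum at most $a$. The triangle inequality then gives
$$\gamma(BPB^*)\le\|B\|^2\gamma(P). \tag{1}$$

**Definition 1 (Nonexpansive)** *The matrix $A$ is nonexpansive if $\|A\|\le1$.*

When $C=I$, this says that the absolute row sums of $A$ are at most one.

### 2.2 Diffusive Dynamics

For $|\zeta|=1$, let $Q_\ell(\zeta)=\sum_{u=0}^{\ell-1}(\zeta A)^u$, and define
$$\Lambda_\tau=\max_{1\le\ell\le\tau}\ \frac1{2\ell}\sum_{\zeta^{2\ell}=1}\|Q_\ell(\zeta)\| .$$
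If $A$ is nonexpansive, then $1\le\Lambda_\tau\le\tau$.

**Definition 2 (Diffusive)** *For $\kappa\ge1$, a nonexpansive $A$ is $\kappa$-diffusive if $\|(\zeta I-A)^{-1}\|\le\kappa/|\mathrm{Im}\,\zeta|$ for every non-real $\zeta$ with $|\zeta|=1$.*

This is a two-sided form of Ritt's resolvent condition [15]. The following lemma is proved in the appendix.

**Lemma 3** *(a) If $A$ is $\kappa$-diffusive, then $\Lambda_\tau\le3\kappa(1+\log\tau)$.*

*(b) If $A^\top c_i=\alpha_ic_i$ with $\alpha_i\in[-1,1]$ for every $i$, then $A$ is $1$-diffusive.*

*(c) If $C=I$ and $A$ is symmetric and nonexpansive, then $A$ is $(3+\log_2n)$-diffusive.*

Part (c) covers heat flow and symmetric consensus on every undirected graph. For $k=1$, the hypothesis of (b) is equivalent to the condition $A^\top D_iA\preceq D_i$ of [12, Theorem 13], where $D_i$ is proportional to $c_ic_i^\top$.

### 2.3 Determinants and Averages

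For $K\succeq0$ and $\theta>0$, write $D_\theta(K)=\log\det(I+K/\theta)$. This function is monotone, concave and subadditive in $K$. For any positive $R\ge\operatorname{rank}K$,
$$D_\theta(K)\le R\log\Big(1+\frac{\operatorname{tr}K}{R\theta}\Big)\le\frac{\operatorname{tr}K}\theta. \tag{2}$$

**Lemma 4** *If $B\succ0$ and $K\succeq0$ are $N\times N$ and $\operatorname{tr}B\le N\theta$, then $\log\det(B+K)\le N\log\theta+2D_\theta(K)$.*

**PROOF.** Concavity of $\log\det$ at $K+\theta I$ gives
$$\log\det(B+K)\le N\log\theta+D_\theta(K)+\operatorname{tr}\big[(K+\theta I)^{-1}(B-\theta I)\big].$$
The last term is at most $N-\theta\operatorname{tr}(K+\theta I)^{-1}=\operatorname{tr}K(K+\theta I)^{-1}\le D_\theta(K)$. □

The next lemma is the averaging step from cup games [1,7].

**Lemma 5** *Let $\bar a_j$ be the mean of $a_1,\dots,a_j$, and let $\rho\ge0$. If $\bar a_j\le a_{j+1}+\rho$ for $1\le j<L$, then $a_1\le\bar a_L+\rho\log L$.*

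**PROOF.** We have $\bar a_{j+1}=(j\bar a_j+a_{j+1})/(j+1)\ge\bar a_j-\rho/(j+1)$. Sum over $j$. □

## 3 The Sensor Scheduling Problem

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_{t,i}=c_i^\top x_t+v_{t,i}.$$
The initial state, process noises and sensor noises are independent zero mean Gaussians. The state $x_0$ has covariance $\Sigma_0\succeq0$. Each $w_t$ has covariance $W\succeq0$, with $W\ne0$, and each $v_{t,i}$ has variance $v\ge0$.

A schedule $\sigma=(\sigma_1,\dots,\sigma_T)$ reads $k$ distinct sensors at each time step. Let $\Sigma_{t|s}$ be the error covariance of $x_t$ given the readings through time $s$. The cost and its optimum are
$$F(\sigma)=\gamma(\Sigma_{T+1|T}),\qquad H=\min_\sigma F(\sigma).$$
Note that $H\ge\gamma(W)>0$. The optimal schedule may depend on $T$.

At each time step, the *greedy algorithm* repeats the following $k$ times. It reads an unused sensor that maximizes $c_i^\top\Sigma c_i$ for the current covariance $\Sigma$, and then updates $\Sigma$. Ties are broken arbitrarily. When $v>0$ and $\Sigma\succ0$, reading sensor $i$ raises $\log\det\Sigma^{-1}$ by $\log(1+c_i^\top\Sigma c_i/v)$. Thus this is the algorithm of [12, Section 5.3]. We denote its schedule by $\sigma^g$, which does not depend on the measured values.

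For this schedule, let $g_t=\gamma(\Sigma_{t|t})$. Let $p_t$ be the conditional variance of the last reading of step $t$, including sensor noise, just before it is taken. Every reading of step $t$ has conditional variance at least $p_t$.

After the step, an unused sensor has $c_i^\top\Sigma_{t|t}c_i\le p_t-v$, and a used sensor has $c_i^\top\Sigma_{t|t}c_i\le v\le p_t$. If $k=1$, then $p_t=\gamma(\Sigma_{t|t-1})+v$. Therefore
$$g_t\le p_t,\qquad\text{and}\qquad g_t\le p_t-v\ \text{ if }k=1. \tag{3}$$

**Remark 6 (Performance metric)** *For $C=I$, the cost is the error variance at the worst-estimated location. For nonexpansive $A$, every schedule satisfies $F\le\gamma(\Sigma_{T|T})+\gamma(W)$. Our proofs bound $g_T$, so they also compare the greedy a posteriori error with the optimal a posteriori error plus $\gamma(W)$.*

## 4 Limits of the Greedy Algorithm

In each example of this section, $k=1$, $v=0$ and $\Sigma_0=0$. The variables $\xi_t,\xi_t'$ are independent standard Gaussians.

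**Example 7 (Amplification)** Let $a_{t+1}=\xi_t$ and $b_{t+1}=Ma_t+\sqrt2\,\xi'_t$, with $C=I$. Always reading $a$ gives $H=2$. The greedy algorithm always reads $b$, and its cost is $M^2+2$. Without a bound on $\|A\|$, the ratio is thus unbounded in dimension two.

**Example 8 (Advection)** Let $p$ be an odd prime, $U$ the cyclic shift on $\mathbb R^p$, and $\chi$ the vector of Legendre symbols modulo $p$. Take
$$z_{t+1}=Uz_t+\chi\xi_t,\qquad a_{t+1}=\xi_t,\qquad b_{t+1}=\xi'_t,$$
with sensors $a$ and $z(j)\pm b$ for $1\le j\le p$. This system is nonexpansive, and always reading $a$ gives $H=2$.

The greedy algorithm never reads $a$, since its variance is one. Let $G=\max_{t\le p}\gamma(\Sigma_{t|t-1})$. Each greedy reading contains fresh noise $b$ of variance one. The first $p-1$ readings therefore carry at most $\frac{p-1}2\log G$ nats about $z_p$.

The prior covariance of $z_p$ is $pI-\mathbf 1\mathbf 1^\top$, and its posterior trace is at most $pG$. Applying the arithmetic–geometric mean inequality on $\mathbf 1^\perp$, the information is at least $\frac{p-1}2\log\frac{p-1}G$. Hence $G\ge\sqrt{p-1}$, and the ratio is $\Omega(\sqrt n)$ at some terminal time.

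**Example 9 (Unknown terminal time)** Let $A=C=I$ and $W=\operatorname{diag}(1,\frac12,\dots,\frac1n)$. Reading sensor $j$ at time $T+1-j$, whenever that time is positive, gives $H=1$ for every $T$.

Suppose a single infinite schedule has cost at most $G$ at every terminal time. It must read sensor $j$ with frequency at least $1/(Gj)$. The frequencies sum to at most one, so $G\ge\sum_{j\le n}1/j>\log n$. This applies in particular to the greedy schedule.

**Example 10 (The trace metric)** Let $A=C=I$ and $W=\operatorname{diag}(1,n^{-2},\dots,n^{-2})$. Alternating between sensor 1 and a round robin of the others keeps $\operatorname{tr}\Sigma_{t+1|t}\le4$. The greedy algorithm reads a sensor $j>1$ only after its variance reaches one. Its long-run average trace is therefore at least $(n-1)/2$. The guarantees below cannot hold for the trace.

## 5 Guarantees with Process Noise

From now on, $A$ is nonexpansive. To prepare for Theorem 17, we let the greedy algorithm read $r\ge k$ sensors per step, while $H$ remains the optimum for $k$ sensors. Unless stated otherwise, $r=k$.

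### 5.1 Information over a Window

Start the system at $x_0=0$ and run any schedule with $r$ sensors per step for $\ell$ steps. Let $K$ be the covariance of its $r\ell$ noiseless readings. The maximum information gain per reading is
$$\phi_\tau(\theta)=\max_{1\le\ell\le\tau}\ \max_{\text{schedules}}\ \frac{D_\theta(K)}{r\ell}.$$
For a parameter $\lambda\ge0$ with $v+\lambda>0$, define
$$u_t=\log\frac{p_t+\lambda}{v+\lambda}\ \ge0 .$$
The next lemma compares the greedy variances in a window with the error at its start.

**Lemma 11** *Let $\ell\le\tau$ and $\emptyset\ne\mathcal I\subseteq\{s+1,\dots,s+\ell\}$. Let $\bar u$ be the mean of $u_t$ over $\mathcal I$, and put $\psi=(\ell/|\mathcal I|)\,\phi_\tau(v+\lambda)$. Then*
$$\bar u\le\log\Big(1+\frac{g_s}{v+\lambda}\Big)+2\psi. \tag{4}$$
*If $r|\mathcal I|\ge2n$, then also*
$$\bar u\le\frac12\log\Big(1+\frac{2g_s}{v+\lambda}\Big)+\psi. \tag{5}$$

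**PROOF.** Condition on the readings through time $s$. The $N=r|\mathcal I|$ greedy readings at times in $\mathcal I$ have covariance $K_0+K_1+vI$, where $K_0$ comes from $x_s$ and $K_1$ from later process noise.

The matrix $K_0$ has rank at most $n$, and by (1) its diagonal entries are at most $g_s$. The matrix $K_1$ is a principal submatrix of one of the matrices defining $\phi_\tau$. Hence $D_{v+\lambda}(K_1)\le N\psi$.

Add independent noise of variance $\lambda$ to each of these readings. The determinant of their covariance is the product of their successive conditional variances. Each factor from step $t$ is at least $p_t+\lambda$, because we condition on less information than the greedy filter has. Thus
$$N\bar u+N\log(v+\lambda)\le\log\det\big(K_0+K_1+(v+\lambda)I\big).$$
Lemma 4, with $B=K_0+(v+\lambda)I$ and $\theta=g_s+v+\lambda$, gives (4). Subadditivity of $D_{v+\lambda}$, followed by (2) for $K_0$ with $R=N/2$, gives (5). □

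We now bound the information gain by the optimal terminal cost. The proof is in the appendix.

**Lemma 12** *Let $1\le\tau\le T$ and $\theta\ge H$.*

*(a) If $r=k$, then $\phi_\tau(\theta)\le300\Lambda_\tau\sqrt{H/\theta}$.*

*(b) If $r=k$ and $v>0$, then $\phi_\tau(v)\le2304\Lambda_\tau^2H/v$.*

*(c) If $r=bk$ with $b\ge1$, and $L=1+\log_2\tau$, then $\phi_\tau(\theta)\le LH/\theta+(L/b)\log(1+b\tau)$.*

### 5.2 Greedy Approximation

Set
$$\tau_0=\lceil2n/k\rceil,\qquad\tau=\min(T,\tau_0),\qquad J=1+\log\tau .$$
For $\beta>0$, define
$$\Theta(\beta)=\big(1+\gamma(\Sigma_0)/\beta\big)^{2^{-\lfloor T/\tau_0\rfloor}} .$$
This factor accounts for the initial uncertainty. It equals one if $\Sigma_0=0$. For any $\Sigma_0$, it is at most two after the *burn-in*, meaning that
$$\lfloor T/\tau_0\rfloor\ge\log_2\log_2\big(2+\gamma(\Sigma_0)/\beta\big).$$

**Lemma 13** *Let $r\ge k$. If $\lambda>0$ and $\rho:=2\phi_\tau(v+\lambda)+v/\lambda\le1/J$, then $g_T\le23(v+\lambda)\,\Theta(v+\lambda)$.*

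**PROOF.** Put $u_0=\log(1+g_0/(v+\lambda))$, where $g_0=\gamma(\Sigma_0)$. By (3), for every $s\ge0$,
$$\log\Big(1+\frac{g_s}{v+\lambda}\Big)\le u_s+\frac v\lambda,\qquad 1+\frac{2g_s}{v+\lambda}\le3e^{u_s}.$$
Fix $1\le t\le T$. By (4), the mean of $u_t,\dots,u_{t-j+1}$ is at most $u_{t-j}+\rho$ for each $j\le\min(t,\tau_0)$. Lemma 5 therefore applies to the sequence $u_t,u_{t-1},\dots$, read backwards in time.

If $t<\tau_0$, take $L=t$ in that lemma. This gives $u_t\le u_0+\rho+\rho\log t\le u_0+1$.

If $t\ge\tau_0$, take $L=\tau_0$ and bound the mean by (5). This gives
$$u_t\le\tfrac12u_{t-\tau_0}+\tfrac12\log3+\rho J\le\tfrac12u_{t-\tau_0}+1.55 .$$
By induction, $u_T\le3.1+2^{-\lfloor T/\tau_0\rfloor}u_0$. The claim follows from $g_T\le p_T\le(v+\lambda)e^{u_T}$. □

**Theorem 14** *Let $A$ be nonexpansive, and put $\beta=(\Lambda_\tau J)^2H+Jv$. For every $W$, $\Sigma_0$, $k$ and $T$, the greedy schedule satisfies*
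$$F(\sigma^g)\le O(\beta)\,\Theta(\beta).$$

**PROOF.** Take $\lambda=(1200\Lambda_\tau J)^2H+2Jv$. By Lemma 12(a), both $2\phi_\tau(v+\lambda)$ and $v/\lambda$ are at most $1/(2J)$, so Lemma 13 applies. We have $\beta\le v+\lambda=O(\beta)$, and $F(\sigma^g)\le g_T+\gamma(W)\le g_T+H$. □

Combining this with Lemma 3 gives the following.

**Corollary 15** *Suppose that $v\le H$, and that $\Sigma_0=0$ or the burn-in has passed. If $A$ is $\kappa$-diffusive, then*
$$F(\sigma^g)\le O\big(\kappa^2\log^4(2+n/k)\big)\,H .$$
*In particular, if $C=I$ and $A$ is symmetric with absolute row sums at most one, the ratio is $O(\log^6(2n))$.*

With one sensor per step, the condition on $v$ can be removed. The price is a logarithmic dependence on the horizon.

**Theorem 16** *Let $A$ be nonexpansive, $k=1$ and $\Sigma_0=0$. For every $v\ge0$,*
$$F(\sigma^g)\le O\big(\Lambda_T^2(1+\log T)^2\big)\,H .$$
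*If $A$ is $\kappa$-diffusive, the ratio is $O(\kappa^2\log^4(2T))$.*

**PROOF.** Write $J'=1+\log T$ and $\Lambda=\Lambda_T$, and put $u_0=0$. The second part of (3) gives $\log(1+g_s/(v+\lambda))\le u_s$. Hence (4) and Lemma 5 give
$$u_T\le2J'\phi_T(v+\lambda),\qquad g_T\le(v+\lambda)(e^{u_T}-1).$$

If $v\le4608(\Lambda J')^2H$, take $\lambda=(600\Lambda J')^2H$. Lemma 12(a) gives $u_T\le1$, so $g_T=O((\Lambda J')^2H)$.

Otherwise take $\lambda=0$. Lemma 12(b) gives $u_T\le4608J'\Lambda^2H/v\le1$, so $g_T\le2vu_T=O(J'\Lambda^2H)$.

In both cases, $F(\sigma^g)\le g_T+H$. □

### 5.3 General Dynamics and Partial Sensing

Example 8 rules out a polylogarithmic ratio for general nonexpansive systems. A polylogarithmic increase in the sensor budget restores it.

**Theorem 17** *Let $A$ be any nonexpansive matrix, and let the greedy algorithm read $r$ sensors per step, where $100J^3k\le r\le m$. Put $\beta=J^2H+Jv$, where $H$ is the optimum for $k$ sensors. Then $F(\sigma^g)\le O(\beta)\,\Theta(\beta)$.*

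**PROOF.** Take $\lambda=12J^2H+2Jv$ and $b=r/k$. In Lemma 12(c) we have $L\le1.5J$. Since $b\ge100J^3$,
$$12J^2\log(1+b\tau)\le12J^2\big(J+\log(1+b)\big)\le b .$$
Thus $2\phi_\tau(v+\lambda)\le\frac1{4J}+\frac1{4J}$, and $v/\lambda\le\frac1{2J}$. Apply Lemma 13 and conclude as in Theorem 14. □

Finally, consider a network in which only some nodes carry sensors. Let $C=I$, so that the cost still covers all nodes. Restrict both the greedy and the optimal schedule to a node set $\mathcal U$ with $|\mathcal U|\ge k$.

Let $A$ be entrywise nonnegative with row sums at most one. It defines a random walk, which is killed with the probability missing from each row. Let $t_{\rm hit}\ge1$ bound, over all starting nodes, the expected time until the walk reaches $\mathcal U$ or is killed.

**Theorem 18** *In this setting, let $\Sigma_0=0$ and define*
$$J_0=1+\log\tau_0,\qquad h=\lceil2t_{\rm hit}\rceil\lceil\log_2(80J_0)\rceil,\qquad\Lambda=\Lambda_{\min(T,h\tau_0)} .$$
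*Then*
$$F(\sigma^g)\le O\big((h\Lambda J_0)^2H+J_0v\big).$$
*If $A$ is also symmetric and $v\le H$, the ratio is at most $t_{\rm hit}^2$ times a fixed polynomial in $\log(2nt_{\rm hit})$.*

The proof is in the appendix.

## 6 Future Directions and Conclusions

### 6.1 Open Questions

Example 9 and Corollary 15 leave the exact power of the logarithm open, even for $A=C=I$ with correlated process noise. For independent random walks, the greedy peak error is within a constant of the best sustainable peak error [13]. It would be interesting to know whether this survives correlation.

We have also not determined the best dependence on $t_{\rm hit}$, or on the sensor noise when $k>1$. Nor do we claim that $\Lambda_\tau$ must be small for the greedy algorithm to perform well.

### 6.2 Conclusions

We bounded the terminal error of the greedy algorithm in the presence of process noise, without using submodularity of that error. On diffusive systems with accurate sensors, once the initial uncertainty is forgotten, one greedy schedule is within a polylogarithmic factor of the optimal worst-case error for all terminal times. Amplification and advection can defeat the algorithm. For nonexpansive systems, including advective ones, a polylogarithmic increase in the sensor budget recovers a polylogarithmic guarantee.

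## A Proofs of Main Results

**PROOF. [Proof of Lemma 3]** (a) We have $\|Q_\ell(\pm1)\|\le\ell$. For non-real $\zeta$,
$$Q_\ell(\zeta)=(I-\zeta^\ell A^\ell)(I-\zeta A)^{-1},$$
so $\|Q_\ell(\zeta)\|\le2\kappa/|\mathrm{Im}\,\zeta|$. Since $\sum_{j=1}^{\ell-1}1/\sin(\pi j/\ell)\le\ell(1+\log\ell)$, the average over the roots of unity is at most $1+2\kappa(1+\log\ell)$.

(b) Nonexpansiveness is immediate, and $c_i^\top(\zeta I-A)^{-1}=c_i^\top/(\zeta-\alpha_i)$.

(c) Put $\epsilon=|\mathrm{Im}\,\zeta|/2$, $R=(\zeta I-A)^{-1}$ and $R'=((1+\epsilon)\zeta I-A)^{-1}$. Iterating the identity $R=R'+\epsilon\zeta R'R$ gives
$$R=\sum_{j=0}^{d-1}(\epsilon\zeta R')^jR'+(\epsilon\zeta R')^dR .$$
The Neumann series gives $\|\epsilon R'\|\le1$, so the sum has norm at most $d/\epsilon$. Since $A$ is symmetric, the spectral norms of $\epsilon R'$ and $R$ are at most $1/2$ and $1/|\mathrm{Im}\,\zeta|$. The last term therefore has norm at most $\sqrt n\,2^{-d}/|\mathrm{Im}\,\zeta|$. Take $d=\lceil\log_2\sqrt n\rceil$. □

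We next record what the optimal schedule implies about shorter horizons. Let
$$X_d=[\,W^{1/2},\ AW^{1/2},\ \dots,\ A^{d-1}W^{1/2}\,],\qquad W_d=X_dX_d^\top .$$

**Lemma 19** *For $1\le d\le T+1$, there is an orthogonal projector $\Pi_d$ of rank at most $k(d-1)$ such that*
$$\gamma\big(X_d(I-\Pi_d)X_d^\top\big)\le H .$$
*If $v>0$, then for every $\tau\ge\max(1,d-1)$ and every complex matrix $N$ with $n$ columns,*
$$D_1(NW_dN^*)\le k(d-1)\phi_\tau(v)+\operatorname{tr}(NEN^*), \tag{A.1}$$
*where $r=k$ in the definition of $\phi_\tau$, and $E\succeq0$ satisfies $\gamma(E)\le H$.*

**PROOF.** Run an optimal schedule and additionally reveal $x_{T+1-d}$. This can only reduce the error. The unknown part of $x_{T+1}$ is then $X_d\xi$, with $\xi$ standard Gaussian. Only the readings of the last $d-1$ steps depend on $\xi$. After subtracting known terms, they equal $G\xi$ plus sensor noise, where $G$ has $k(d-1)$ rows.

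Let $E=\operatorname{Cov}(X_d\xi\mid\text{these readings})$, so that $\gamma(E)\le H$. Let $\Pi_d$ project onto the row space of $G$. Removing the sensor noise reduces $E$ to $X_d(I-\Pi_d)X_d^\top$, which proves the first claim.

For $v>0$ we have $E=X_d(I+G^\top G/v)^{-1}X_d^\top$. Hence
$$D_1(NW_dN^*)\le\log\det\big(I+G^\top G/v+X_d^\top N^*NX_d\big)=D_v(GG^\top)+D_1(NEN^*).$$
The first term is at most $k(d-1)\phi_\tau(v)$. Bound the second by (2). □

**PROOF. [Proof of Lemma 12]** Fix a schedule of length $\ell\le\tau$, with noiseless reading covariance $K$. Write $\Lambda=\Lambda_\tau$.

*Reduction to single frequencies.* Let $r=k$. Take independent $\tilde w_t\sim\mathcal N(0,W)$ indexed by $t\in\mathbb Z_{2\ell}$, and put
$$\tilde x_t=\sum_{u=0}^{\ell-1}A^u\tilde w_{t-1-u}.$$
For $1\le t\le\ell$, this is the original process started at zero, plus an independent process driven by $\tilde w_{-1},\dots,\tilde w_{1-\ell}$.

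Let $\mathcal C$ be the block circulant covariance of $\tilde x$. Set $M_t=\sum_{i\in\sigma_t}c_ic_i^\top$ for $1\le t\le\ell$, and $M_t=0$ otherwise. For every $\theta>0$,
$$D_\theta(K)\le D_\theta\big(\mathcal C^{1/2}\operatorname{diag}(M_t)\,\mathcal C^{1/2}\big).$$
The right side is concave in $(M_t)$ and invariant under cyclic shifts. It therefore does not decrease when every $M_t$ is replaced by their average. This average is $(k/2)M$, where $M$ is a convex combination of the matrices $c_ic_i^\top$. The discrete Fourier transform now gives
$$D_\theta(K)\le\sum_{\zeta^{2\ell}=1}D_\theta(kS_\zeta),\qquad S_\zeta=M^{1/2}Q_\ell(\zeta)WQ_\ell(\zeta)^*M^{1/2}. \tag{A.2}$$
Let $q_\zeta=\max(1,\lceil\|Q_\ell(\zeta)\|\rceil)$. Then $q_\zeta\le\ell$ and
$$\sum_\zeta q_\zeta\le2\ell(\Lambda+1)\le4\ell\Lambda. \tag{A.3}$$

*Comparison with a shorter horizon.* Fix $\zeta$ and write $S$, $Q$, $q$ for $S_\zeta$, $Q_\ell(\zeta)$, $q_\zeta$. For an integer $1\le d\le q$, put $Z=\zeta A$, $s=d/(d+1)$ and $P=\sum_{u<d}(sZ)^u$. Since $s^d\le1/2$, we can write $Q=BP$ with
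$$B=Q(I-sZ)(I-s^dZ^d)^{-1}=\big[s(I-Z^\ell)+(1-s)Q\big](I-s^dZ^d)^{-1}.$$
Hence $\|B\|\le2(2+q/d)\le6q/d$. The Cauchy–Schwarz inequality gives $PWP^*\preceq dW_d$. Therefore
$$S\preceq d\,M^{1/2}BW_dB^*M^{1/2}. \tag{A.4}$$
Moreover, by (1), every $E\succeq0$ with $\gamma(E)\le H$ satisfies
$$d\operatorname{tr}(MBEB^*)\le36q^2H/d. \tag{A.5}$$

*Part (a).* Order the eigenvalues of $S$ decreasingly and pad them with zeros. Split them into consecutive groups of $k$, with sums $b_1\ge b_2\ge\cdots$.

By Lemma 19, $W_d$ is the sum of a positive semidefinite matrix of rank at most $k(d-1)$ and a matrix $E\succeq0$ with $\gamma(E)\le H$. Weyl's inequalities, (A.4) and (A.5) give
$$\sum_{j\ge d}b_j\le36q^2H/d\qquad(1\le d\le q).$$
Taking $d=\lceil j/2\rceil$ shows that $b_j\le144q^2H/j^2$ for $j\le q$. Taking $d=q$ shows that $\sum_{j>q}b_j\le36qH$.

Use concavity within each group, together with $\sum_{j\ge1}\log(1+a^2/j^2)\le\int_0^\infty\log(1+a^2/x^2)\,dx=\pi a$. For $\theta\ge H$ this gives
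$$D_\theta(kS)\le k\sum_j\log(1+b_j/\theta)\le kq\big(12\pi\sqrt{H/\theta}+36H/\theta\big)\le74kq\sqrt{H/\theta}.$$
Substituting into (A.2) and using (A.3) proves (a).

*Part (b).* Write $\phi=\phi_\tau(v)$ and choose $d=\lceil q/(8\Lambda)\rceil$. Apply (A.1) with $N=\sqrt{kd/v}\,M^{1/2}B$. By (A.4) and (A.5),
$$D_v(kS)\le k(d-1)\phi+\frac{36kq^2H}{dv}\le kq\Big(\frac\phi{8\Lambda}+\frac{288\Lambda H}v\Big).$$
Sum over $\zeta$, divide by $k\ell$, and maximize over $\ell$ and the schedule. We obtain $\phi\le\phi/2+1152\Lambda^2H/v$, which proves (b).

*Part (c).* Write the noiseless readings as $\mathcal G\xi$, where $w_t=W^{1/2}\xi_t$ for $0\le t<\ell$. For each dyadic interval of length $d$ inside $[0,\ell)$, place a copy of $\Pi_d$ on the noise coordinates of that interval, with the most recent noise first. Let $\Pi$ project onto the sum of the ranges of all these copies. There are at most $L$ dyadic lengths, so $\operatorname{rank}\Pi\le k\ell L$.

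The interval $[0,t)$ is a disjoint union of at most $L$ dyadic intervals. On each one, a row of $\mathcal G$ at time $t$ has the form $c_i^\top A^aX_d$ with $a\ge0$. By Lemma 19 and (1), this piece is within distance $\sqrt H$ of the range of the corresponding copy of $\Pi_d$. The differences have disjoint supports, so the whole row is within distance $\sqrt{LH}$ of the range of $\Pi$. The row also has squared norm at most $\ell\gamma(W)\le\ell H$.

Apply subadditivity and (2) to $K=\mathcal G(I-\Pi)\mathcal G^\top+\mathcal G\Pi\mathcal G^\top$. For $\theta\ge H$,
$$D_\theta(K)\le r\ell LH/\theta+k\ell L\log(1+b\ell).$$
Divide by $r\ell$. □

**PROOF. [Proof of Theorem 18]** Lemmas 11, 12 and 19 remain valid when schedules are restricted to $\mathcal U$. The first inequality in (3) now controls only the nodes of $\mathcal U$, so we first extend it to all nodes.

Regard the system as being at rest up to time zero, with $g_s=0$ and $p_s=v$ for $s\le0$. These steps add only zero rows and columns to the covariance matrices in the proof of Lemma 11. Its conclusions thus hold for windows that begin before time zero. Set
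$$P_s=\max(p_{s-h+1},\dots,p_s),\qquad\epsilon=1/(80J_0).$$
By Markov's inequality and the Markov property, the walk survives and avoids $\mathcal U$ for $h$ steps with probability at most $\epsilon$.

Expand $x_s(j)$ backwards through the dynamics. Stop each term when it reaches $\mathcal U$, or after $h$ steps. This gives three parts:

- a nonnegative combination, of total weight at most one, of states at nodes of $\mathcal U$ at times in $(s-h,s]$;
- a nonnegative combination, of total weight at most $\epsilon$, of entries of $x_{s-h}$;
- process noise of variance at most $h\gamma(W)\le hH$.

The triangle inequality for conditional standard deviations gives
$$\sqrt{g_s}\le\sqrt{P_s}+\epsilon\sqrt{g_{s-h}}+\sqrt{hH}. \tag{A.6}$$

Take $\lambda=(2400h\Lambda J_0)^2H+4J_0v$, and write $\phi=\phi_{\min(T,h\tau_0)}(v+\lambda)$. Lemma 12(a) gives $2h\phi\le1/(4J_0)$. We prove by induction that $g_t\le100\lambda$ for $t\le T$.

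Assume this holds before time $t$. For $s\le t$, (A.6) gives $\sqrt{g_s}\le\sqrt{P_s}+\sqrt\lambda/(4J_0)$. Consequently,
$$\log\frac{g_s+v+\lambda}{P_s+\lambda}\le\frac2{4J_0}+\frac v\lambda\le\frac3{4J_0}. \tag{A.7}$$

Divide time into blocks of length $h$, counted backwards from $t$. In each block, select a step that maximizes $p_s$. Let $a_j$ be the value of $u_s$ at the step selected in block $j$.

Apply (4) to the selected steps of the first $j\le\tau_0$ blocks. With (A.7), this gives $\bar a_j\le a_{j+1}+1/J_0$. Applying (5) to the first $\tau_0$ blocks gives $\bar a_{\tau_0}\le\frac12\log201+h\phi$. Lemma 5 now yields $a_1\le1+\frac12\log201$.

Since $v\le\lambda/4$, we obtain $P_t\le e\sqrt{201}\,(v+\lambda)\le49\lambda$. Then (A.6) gives $g_t\le(7.25)^2\lambda<100\lambda$, completing the induction. Finally, $F(\sigma^g)\le g_T+H$. The symmetric case follows from Lemma 3. □
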